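\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\pr}{\mathbf{Pr}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{How unlikely can a $(2+\eps)$-approximation be for k-means++?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The k-means++ seeding algorithm draws $k$ centers from a dataset, each with probability proportional to its squared distance from the centers drawn before it. Jaiswal, Jain and Yadav gave a planar dataset on which it beats a certain constant approximation ratio with probability at most $2\sqrt k\cdot 2^{-k/300}$. The ratio is $1.000125$ for discrete k-means and $2.00025$ in general. Later work raised the ratio to $\Omega(\log k)$, with a probability bound that is subexponential in $k$. We ask instead how small the probability can be. In the plane we obtain $2\sqrt k\cdot2^{-0.9k}$ for ratio $2.00025$, even for discrete k-means. Our main result is that in $\R^d$, for large $k$, the worst-case probability of a $(2+\eps)$-approximation is $\big((1+o(1))\,\eta\ln(1/\eta)\big)^k$, where
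\[
\eta=\tfrac12\min\Big\{\big(\sqrt\eps+\sqrt{2/d}\big)^2,\ \big(\sqrt{\eps+1/d}+\sqrt{1/d}\big)^2\Big\}
\]
and $o(1)$ vanishes as $\eta\to0$. The bound is attained with simplices when $\eps d\le1$ and with cross-polytopes when $\eps d\ge1$, and we prove that no dataset does worse.
\end{abstract}

\section{Introduction}

A dataset is a finite multiset $X\subset\R^d$. For $A\subseteq X$ and a nonempty set $C$ of centers, write $\phi_C(A)=\sum_{x\in A}\min_{c\in C}|x-c|^2$.
\begin{quote}
{\bf (k-means problem)}: Given $X$ and $k$, choose $k$ centers $C$ that minimize $\phi_C(X)$. The minimum is denoted by $\OPT$. The {\em discrete} version requires $C\subseteq X$.
\end{quote}
The problem is NP-hard. It is usually attacked with Lloyd's local search, whose outcome depends on the starting centers. The standard way to choose them is due to Arthur and Vassilvitskii~\cite{av07}.
\begin{quote}
{\bf (k-means++ seeding)}: Let $C$ consist of one uniformly random point of $X$. While $|C|<k$, add a point $x\in X$ drawn with probability $\phi_C(x)/\phi_C(X)$.
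\end{quote}
The expected cost of this algorithm is by now well understood. This paper concerns the probability that a run is much better than the worst-case expectation. That probability governs how many independent runs are needed before a good one appears.

\subsection{Related work}

Arthur and Vassilvitskii~\cite{av07} proved that the worst expected ratio is $\Theta(\log k)$. The constant in the upper bound was lowered by Makarychev, Reddy and Shan~\cite{mrs20} and by Kaplan and Naori~\cite{kn26}. Reddy~\cite{r26} found the exact value, which is $2\ln k+O(1)$. Aggarwal, Deshpande and Kannan~\cite{adk09} and Wei~\cite{w16} obtained constant ratios by sampling more than $k$ centers. With exactly $k$ centers, Jaiswal and Garg~\cite{jg12} showed that some constant ratio is reached with probability $2^{-O(k)}$ on every dataset.

Brunsch and R\"oglin~\cite{br13} gave high dimensional datasets on which ratios below $(2/3-\delta)\ln k$ are very unlikely. Jaiswal, Jain and Yadav~\cite{jjy13} gave the first planar example. For $k\ge10^3$ they bound by $2\sqrt k\cdot2^{-k/300}$ the probability of beating ratio $1.000125$ in the discrete version, or ratio $2.00025$ in the general version. Bhattacharya, Jaiswal and Ailon~\cite{bja14} then gave planar datasets on which ratio $\delta\log k$, for fixed $\delta<1/120$, has probability at most $2^{-k}+\exp(-(k-1)^{1-120\delta-o(1)})$. None of these results identifies the base of the exponential at a constant ratio, or says whether it depends on the dimension.

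\subsection{Main Results}

For $\eps>0$ let
\[
p(k,d,\eps)=\inf_X\ \pr[\text{k-means++ returns $C$ with }\phi_C(X)\le(2+\eps)\OPT],
\]
where $X$ ranges over the datasets in $\R^d$ with $\OPT>0$. We allow $d=\infty$, meaning that the dimension is unrestricted and $1/d=0$. For ratios below $2$ the infimum is zero already in the plane (see Section~\ref{sec:sampling}), so $2$ is the natural threshold. Put
\begin{equation}\label{eq:eta}
\eta=\eta(d,\eps)=\tfrac12\min\Big\{\big(\sqrt\eps+\sqrt{2/d}\big)^2,\ \big(\sqrt{\eps+1/d}+\sqrt{1/d}\big)^2\Big\}.
\end{equation}
The first term is the smaller one exactly when $\eps d<1$. We always have $\eps/2+1/d\le\eta\le\eps+2/d$.

\begin{theorem}[Main Theorem]\label{thm:main}
For every $\delta\in(0,1)$ there is $\eta_0>0$ with the following property. If $\eta(d,\eps)\le\eta_0$, then for all sufficiently large $k$,
\[
\Big((1-\delta)\,\eta\ln\frac1\eta\Big)^k\ \le\ p(k,d,\eps)\ \le\ \Big((1+\delta)\,\eta\ln\frac1\eta\Big)^k.
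\]
Both bounds also hold for the discrete version.
\end{theorem}

So the base is asymptotic to $(\ln d)/d$ when $\eps d\to0$, and to $(\eps/2)\ln(1/\eps)$ when $\eps d\to\infty$. In particular it can be arbitrarily small, whereas the base in~\cite{jjy13} is $2^{-1/300}>0.997$. In the plane itself we improve the exponent of~\cite{jjy13} by a factor of $270$ and double the discrete ratio.

\begin{theorem}\label{thm:plane}
For every $k\ge100$ there is a planar dataset on which k-means++ achieves ratio $2.00025$ with probability at most $2\sqrt k\cdot2^{-0.9k}$, even for the discrete version. Moreover, for $0<\eps\le1/2$,
\[
p(k,2,\eps)\le 2\sqrt k\cdot2^{-(1-O(\sqrt\eps\log(1/\eps)))(k-1)}.
\]
\end{theorem}

This exponent is optimal up to a constant factor, however small $\eps$ is. Indeed, $p$ is nonincreasing in $d$ and nondecreasing in $\eps$, so Theorem~\ref{thm:main} implies the following.

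\begin{corollary}
There is an absolute constant $c>0$ such that $p(k,d,\eps)\ge(c\ln(2d)/d)^k$ for every finite $d$, every $\eps>0$ and all sufficiently large $k$.
\end{corollary}

Low dimension does not improve the order of the approximation ratio~\cite{bja14}. Our results show that it does improve the order of the exponent near ratio $2$.

\subsection{Our techniques}

Our bad datasets consist of a few polytopes, which carry the optimal cost, and many cheap isolated points. A simplex together with isolated points is the ``reservoir'' of Reddy~\cite{r26}; see also~\cite{kn26}. We fit many pieces into $\R^d$ by the geometric scaling of distances and multiplicities from~\cite{jjy13}, and we fix the first center with a heavy point as in~\cite{bja14}.

Most of the work goes into the bound for all datasets. We describe a guided run that succeeds with probability bounded below independently of $k$, and we compare its likelihood with that of k-means++. Three observations make the comparison sharp.
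\begin{itemize}
\item {\bf Observation 1}: A cluster of current cost $\phi$ and optimal cost $s$ can be given a center of expected cost $2s$ at an effective sampling weight of $\phi-2s$ (Lemma~\ref{lem:hit}). This is related to the balancing of Kaplan and Naori~\cite{kn26}, where the best constant is $2.618\ldots$ in place of $2$. We reach $2$ because we need the weight only in logarithmic mean.
\item {\bf Observation 2}: In $\R^d$, any fixed number $j\ge2$ of uniform samples from a cluster have expected cost at most $(2-(j-o(1))/d)s$ (Lemma~\ref{lem:geo}). This is an averaged relative of Rankin's theorem~\cite{r55} that at most $2d$ unit vectors have pairwise nonpositive inner products.
\item {\bf Observation 3}: Each cluster that we leave without a center frees a center for use in Observation 2. The guided run stops covering clusters once this gain, together with $\eps\cdot\OPT$, pays for those that remain.
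\end{itemize}

\section{Proof of the Main Theorem}

The discrete optimum is at least the general one. It therefore suffices to prove upper bounds on the probability for the discrete version and the lower bound for the general version. We write $s(A)$ for the cost of $A$ with respect to its centroid $\mu$, and use throughout the identity $\phi_{\{y\}}(A)=s(A)+|A|\,|y-\mu|^2$.

We begin with the datasets. Let $T_1,\dots,T_{k-1}$ be finite nonempty subsets of $\R^d\setminus\{0\}$, called {\em gadgets}, with at least $k$ points in total. Points of different gadgets are regarded as different.
\begin{quote}
{\bf (Gadget sampling)}: The weight of $x\in T_i$ is its squared distance to the nearest of the origin and the points already drawn from $T_i$. Draw $k-1$ points one after another, each with probability proportional to its current weight.
\end{quote}
Let $\Phi$ be the total weight at the end, and let $s^*=\sum_is(T_i)$.

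\begin{lemma}\label{lem:realize}
For all $c,\zeta>0$ there is a dataset in $\R^d$ with $\OPT>0$ on which k-means++ achieves ratio $c$ for the discrete version with probability at most $\pr[\Phi\le cs^*]+\zeta$.
\end{lemma}
\begin{proof}
Let $\lambda$ be a large integer. Put $\lambda^{2k+1}$ points at the origin. For each $x\in T_i$ put $\lambda^{2(k-i)+1}$ points at $\lambda^ix$, and put one further point at the centroid of $\lambda^iT_i$. Divide all costs by $\lambda^{2k+1}$. The origin and the centroids show that the discrete optimum is at most $s^*$. The optimum is positive because there are more than $k$ locations.

Let $\lambda\to\infty$. The first center is the origin with probability tending to $1$, and then the cost of the added centroid points tends to $0$. For $x\in T_i$ and $y\in T_j$, the quantity $\lambda^{-i}|\lambda^ix-\lambda^jy|$ tends to $|x|$ if $j<i$ and to $\infty$ if $j>i$. So along each of the finitely many histories of gadget sampling, the cost at $\lambda^ix$ tends to the weight of $x$. The total weight is always positive, so the probability and the final cost of each history converge. A history with $\Phi>cs^*$ misses ratio $c$ for all large $\lambda$. \qed
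\end{proof}

\subsection{Two Sampling Problems}\label{sec:sampling}

For the plane we use pairs of points. Gadget sampling then becomes the biased sampling of colored balls studied in~\cite{jjy13}. There the bias is as large as $5$, while we can take it close to $1$. Let $H$ denote the binary entropy function.

\begin{proof}[of Theorem~\ref{thm:plane}]
Take $n=k-1$ copies of $\{(\sqrt{3/4+h},\pm1/2)\}$, where $h>0$. Then $s^*=n/2$. An undrawn point has weight $1$ if its partner has been drawn, and $1+h$ otherwise. Hence any given set of $n$ points is the outcome with probability at most $(1+h)^n/\binom{2n}{n}$.

If $t$ pairs are untouched at the end, then $t$ pairs were drawn twice, and $\Phi=n+2ht$. (In particular $\Phi\ge2s^*$, which proves the remark about ratios below $2$.) Thus $\Phi\le(2+\eps)s^*$ requires $2t\le\alpha n$, where $\alpha=\eps/(2h)$. The number of outcomes with a given $t$ is
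\[
\binom n{2t}\binom{2t}t2^{n-2t}\le\binom n{2t}2^n.
\]
For $\alpha\le1/2$ we have $\sum_{i\le\alpha n}\binom ni\le2^{H(\alpha)n}$. Since $\binom{2n}n\ge4^n/(2\sqrt n)$,
\[
\pr[\Phi\le(2+\eps)s^*]\le2\sqrt n\cdot2^{-(1-H(\alpha)-\log_2(1+h))n}.
\]
For the general bound take $h=\sqrt\eps$. For $\eps=1/4000$ take $h=1/32$. Then $H(\alpha)=H(1/250)<0.038$ and $\log_2(1+h)<0.045$, and $0.917n\ge0.9k$. Lemma~\ref{lem:realize} finishes the proof, with $\zeta$ absorbed by $\sqrt n<\sqrt k$. \qed
\end{proof}

In higher dimension we can make almost every useful draw unlikely.

\begin{lemma}\label{lem:upper}
Let $L=\ln(1/\eta)$. As $\eta\to0$ we have $\limsup_kp(k,d,\eps)^{1/k}\le(1+o(1))\eta L$, also for the discrete version.
\end{lemma}
\begin{proof}
If $d=\infty$, replace it by $\lceil\eps^{-2}\rceil$, which changes $\eta$ by a factor $1+o(1)$. We use a set $T$ of $n$ unit vectors with pairwise distances at least $1$, and put $a=(2+\eps)s(T)-(n-1)$. There are two choices.
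\begin{itemize}
\item The nonzero vertices of a regular simplex with unit edges and a vertex at $0$. Here $n=d$, $s(T)=(d-1)/2$ and $a=\eps(d-1)/2$.
\item The cross-polytope $\{(\mathbf e_1\pm\mathbf e_j)/\sqrt2:2\le j\le d\}$. Here $n=2(d-1)$, $s(T)=d-1$ and $a=1+\eps(d-1)$.
\end{itemize}
By~\eqref{eq:eta}, one of them has $(1+\sqrt a)^2/n=(1+o(1))\eta$, and we fix that one. Let
\[
\beta=\frac1{L(1+\sqrt a)},\quad\gamma=\beta\sqrt a,\quad B=\lceil\beta k\rceil,\quad t=\lceil\gamma k\rceil,\quad M=k-1-B.
\]
Note that $\beta+\gamma=1/L$. The gadgets are $B$ copies of $T$ and $M$ singletons of squared norm $w=1+aB/t$. Every point keeps its initial weight until it is drawn.

If $r$ singletons remain at the end, then $B+r$ polytope vertices were drawn, so $\Phi=(n-1)B+(w-1)r$. Hence $\Phi\le(2+\eps)s^*$ exactly when $r\le t$. While $l$ singletons remain, the next draw is a singleton with probability at most $lw/(nB-k)$. Here $n\beta\to\infty$ as $\eta\to0$, because $a\le d\le n$ and $L\le\ln d$. A union bound over the times of the first $M-t$ singleton draws gives
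\[
\pr[r\le t]\le\binom{k-1}{M-t}\cdot\prod_{l=t+1}^M\frac lk\cdot\Big(\frac{kw}{nB-k}\Big)^{M-t}.
\]
Take $k$-th roots and let $k\to\infty$. The first factor tends to $2^{H(1/L)}=1+o(1)$. The second tends to $\exp\int_\gamma^{1-\beta}\ln x\,dx=(1+o(1))/e$. Also $kw/(nB-k)$ tends to $(1+\sqrt a)/(n\beta-1)=(1+o(1))\eta L$. So the third factor tends to $(1+o(1))(\eta L)^{1-1/L}=(1+o(1))e\eta L$. Now apply Lemma~\ref{lem:realize}. \qed
\end{proof}

\subsection{One center in a cluster}

We turn to arbitrary datasets, starting with Observation 1.

\begin{lemma}\label{lem:hit}
Let $A\subseteq X$ and let $C$ be a nonempty set of centers with $u=\phi_C(A)-2s(A)>0$. There is a random pair $(Y,\rho)\in A\times(0,\infty)$ such that
\begin{enumerate}
\item[(a)] $\E[\rho\,\one\{Y=x\}]\le\phi_C(x)/u$ for every $x\in A$;
\item[(b)] $\E\,\phi_{\{Y\}}(A)\le2s(A)$;
\item[(c)] $\E\ln\rho\ge0$ and $\E\ln^2\rho\le5\phi_C(A)/u$.
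\end{enumerate}
\end{lemma}
\begin{proof}
Let $P$ be the uniform distribution on $A$. Let $f(x)$ be the distance from $x$ to $C$, let $m=\E_Pf$, and let $g=f-m$. Put
\[
v(x)=\phi_{\{x\}}(A)/|A|-\E_Pg^2,\qquad V=\E_Pv=2s(A)/|A|-\E_Pg^2.
\]
Then $m^2-V=u/|A|$. Averaging $|x-y|^2\ge(g(x)-g(y))^2$ over $y$ shows that $v\ge g^2$.

Write $P=\sum_\omega\lambda_\omega P_\omega$ as a finite mixture in which each $P_\omega$ has at most two atoms and $\E_{P_\omega}g=0$. To do so, repeatedly remove as much mass as possible from a point with $g=0$, or from two points of opposite sign in the proportion that balances them. Let $V_\omega=\E_{P_\omega}v$ and $u_\omega=(m^2-V_\omega)_+$. For each $\omega$ with $u_\omega>0$ we find a distribution $Q_\omega$ such that the function $r_\omega=f^2P_\omega/Q_\omega$, defined on the support of $Q_\omega$, satisfies
\begin{equation}\label{eq:two}
\E_{Q_\omega}v\le V_\omega,\qquad\E_{Q_\omega}\ln r_\omega\ge\ln u_\omega,\qquad r_\omega\ge u_\omega^2/(4m^2).
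\end{equation}

If $P_\omega$ has one atom, take $Q_\omega=P_\omega$, so that $r_\omega=m^2\ge u_\omega$. Otherwise $g$ takes values $-a<0<b$ with probabilities $b/(a+b)$ and $a/(a+b)$. Let $v_-,v_+$ be the corresponding values of $v$. If $v_+\le v_-$, take $Q_\omega$ proportional to $f^2P_\omega$. This moves mass to the smaller value of $v$, and $r_\omega=\E_{P_\omega}f^2\ge m^2$, so~\eqref{eq:two} holds.

If $v_+>v_-$, take $Q_\omega=P_\omega$, so that $r_\omega=f^2$. Now $a^2\le v_-\le V_\omega<m^2$, which gives $f\ge m-a\ge u_\omega/(2m)$. Only the middle inequality remains. Suppose first that $b\ge a$. We have $ab=\E_{P_\omega}g^2\le V_\omega$. For $z\ge m$ let
\[
F(z)=\frac{2b\ln(z-a)+2a\ln(z+b)}{a+b}-\ln(z^2-ab).
\]
Then $F(z)\to0$ as $z\to\infty$, and
\[
F'(z)=\frac{-2ab(b-a)}{(z-a)(z+b)(z^2-ab)}\le0.
\]
So $F(m)\ge0$, and $\E_{P_\omega}\ln f^2\ge\ln(m^2-ab)\ge\ln u_\omega$. If $b<a$, then $g$ has mean zero and lies in $[-a,a]$. Concavity gives $\E_{P_\omega}\ln f^2\ge\ln(m^2-a^2)\ge\ln u_\omega$. This proves~\eqref{eq:two}.

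Let $Z=\sum_\omega\lambda_\omega u_\omega\ge u/|A|$. Choose $\omega$ with probability $\lambda_\omega u_\omega/Z$, draw $Y$ from $Q_\omega$, and set $\rho=r_\omega(Y)/u_\omega$. Then $\E[\rho\,\one\{Y=x\}]\le f(x)^2P(x)/Z$, which gives (a). Since $u_\omega$ is a nonincreasing function of $V_\omega$, weighting by it does not increase the mean of $V_\omega$. So $\E v(Y)\le V$, which is (b). By~\eqref{eq:two}, $\E\ln\rho\ge0$ and $\E[1/\rho]\le4m^2/Z\le4\phi_C(A)/u$. By (a), $\E\rho\le\phi_C(A)/u$. Finally $\ln^2\rho\le\rho+1/\rho$. \qed
\end{proof}

\subsection{Several centers in a cluster}

The next lemma is the only source of the dependence on $d$ in the lower bound. The uniform distribution on a cross-polytope shows that it is sharp.

\begin{lemma}\label{lem:geo}
Fix $j\ge2$. Let $Y_0,\dots,Y_j$ be independent samples from a finitely supported distribution on $\R^d$ with mean $0$ and $\E|Y_0|^2=1$. Then
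\[
\Delta_j:=2-\E\min_{1\le l\le j}|Y_0-Y_l|^2\ \ge\ \frac{j-o(1)}d
\]
as $d\to\infty$, uniformly over the distribution.
\end{lemma}
\begin{proof}
We may assume $\Delta_j\le j/d$. Let $Y,Y'$ denote independent samples and put
\[
\xi(x,y)=1+|x|^2-|x-y|^2=1-|y|^2+2\ip xy.
\]
For every $x$ we have $\E\xi(x,Y)=0$. By Jensen's inequality applied to $Y_2$,
\[
\Delta_j=\E\max_{l\ge1}\xi(Y_0,Y_l)\ge\E\,\xi(Y_0,Y_1)_+=\tfrac12\E|\xi(Y_0,Y_1)|.
\]
Averaging over $Y_0$ gives $\E|1-|Y|^2|\le2j/d$, and hence $\E|\ip Y{Y'}|\le2j/d$.

Let $D=d^{1/10}$ and $t=d^{-1/2}$. Call $x$ {\em good} if $|1-|x|^2|\le d^{-3/4}$ and $\E|\ip xY|\le D/d$. By Markov's inequality a sample is good with probability $1-o(1)$. Write $\E'$ for an expectation whose integrand is set to zero unless all its random points are good. For good $x$ let
\[
a_\pm(x)=\E'\big[\,|\ip xY|\,\one\{\pm\ip xY>t\}\big].
\]

{\em Step 1: the gain at a good point.} Fix a good $x$. Let $R_\pm$ be the set of good $y$ with $\pm\ip xy>t$, and let $R_0$ contain all other points. Each of $R_\pm$ has probability at most $D/(dt)=o(1)$, and on them $\xi(x,y)=(2+o(1))\ip xy$. So the integrals of $\xi(x,\cdot)$ over $R_+,R_-,R_0$ are $N_+$, $-N_-$ and $N_--N_+$, where $N_\pm=(2+o(1))a_\pm(x)$. Among $Y_1,\dots,Y_j$ select the first sample in $R_+$; failing that, the first in $R_0$; failing that, $Y_1$. The selected value of $\xi$ has mean
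\[
(j-o(1))N_++(1+o(1))(N_--N_+)-o(1)N_-.
\]
Points $x$ that are not good have $\E\max_l\xi(x,Y_l)\ge0$. Therefore
\begin{equation}\label{eq:gain}
\Delta_j\ge(2-o(1))\big((j-2)\,\E'a_++\E'[a_++a_-]\big).
\end{equation}

{\em Step 2: both signs together.} For a function $\psi\ge0$, the matrix $\Sigma=\E'[\psi(Y)YY^{\top}]$ satisfies $\operatorname{tr}\Sigma^2\ge(\operatorname{tr}\Sigma)^2/d$, as in Welch's bound~\cite{w74}. Thus
\begin{equation}\label{eq:welch}
\E'[\psi(Y)\psi(Y')\ip Y{Y'}^2]\ge(1-o(1))(\E'\psi)^2/d.
\end{equation}
Take $\psi=1$. Pairs with $|\ip Y{Y'}|\le t$ contribute at most $2jt/d$, and good pairs have $|\ip Y{Y'}|\le1+o(1)$. So $\E'[a_++a_-]\ge(1-o(1))/d$.

{\em Step 3: the positive sign alone.} Take $\psi=1/(a_++1/(Dd))$. Fix a good $x$ and a sign, and let
\[
h(y)=\psi(y)(\pm\ip xy)_+,\qquad z=\E'[h^2/\psi]=\pm\ip x{\E'[h(Y)Y]}.
\]
Then $\E'h\le D^2$. We apply the Cauchy--Schwarz inequality and use $2h(Y)h(Y')\le h(Y)^2+h(Y')^2$ on the pairs with $\ip Y{Y'}>t$. This gives
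\[
\frac{z^2}{|x|^2}\le\E'[h(Y)h(Y')\ip Y{Y'}]\le\E'[h^2a_+]+tD^4\le z+o(1).
\]
So $z\le1+o(1)$. Adding the two signs, $\E'[\psi(Y)\ip xY^2]\le2+o(1)$ for every good $x$. With~\eqref{eq:welch} this yields $\E'\psi\le(2+o(1))d$. By Cauchy--Schwarz again, $\E'[1/\psi]\ge(1-o(1))/(2d)$. Hence $\E'a_+\ge(1-o(1))/(2d)$.

Substituting Steps 2 and 3 in~\eqref{eq:gain} proves the lemma. \qed
\end{proof}

To use this lemma we imitate uniform samples by k-means++ samples, an idea that appears in Jaiswal, Kumar and Sen~\cite{jks12}. We must avoid points that k-means++ is too unlikely to draw, and we must do so without losing the gain of order $1/d$. Fix an integer $J\ge14$ and a constant $R$ that is large in terms of $J$.
\begin{quote}
{\bf (Probe of $A$)}: Use coordinates in which $A$ has centroid $0$ and $s(A)=|A|$. Draw $Y$ uniformly from $\{y\in A:|y|^2\le R\}$. If $Y$ is within distance $1/R$ of a current center, {\em skip} it. Otherwise add it as a center.
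\end{quote}
Let $\Psi_r(A,C)$ be the largest expected cost of $A$ after $r$ probes, starting from $C$, when an adaptive adversary may add centers from $X$ before each probe. Thus $\Psi_r(A,C)\le\Psi_0(A,C)=\phi_C(A)$. Define the concave function
\[
G(x)=\min\{2x,\ 1+x,\ J\},\qquad x\in[0,\infty].
\]
It is linear between consecutive integers, $G(0)=0$, and $G(r)=r+1$ for $1\le r\le J-1$.

\begin{lemma}\label{lem:probe}
There is $K=K(J)\ge1$ such that the following hold whenever $s(A)>0$, $C\ne\emptyset$ and $d$ is large in terms of $J$.
\begin{enumerate}
\item[(a)] A probe adds $x\in A$ with probability at most $K\phi_C(x)/(\phi_C(A)+s(A))$. After the probe the cost of $A$ is at most $Ks(A)$.
\item[(b)] $\Psi_{r+1}(A,C)\le\big(2-(1-3/J)\,G(r)/d\big)s(A)$ for $r=0,\dots,J-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
Use the coordinates of the probe. Let $\pi\le1/R$ be the fraction of $A$ with $|y|^2>R$, and let $f$ be the distance to $C$.

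(a) A point $x$ is added with probability at most $2/|A|$, and only if $f(x)>1/R$ and $|x|^2\le R$. For such $x$, the triangle inequality bounds the root mean square of $f$ on $A$ by $f(x)+\sqrt{1+R}$. So $\phi_C(A)+s(A)=O_R(|A|f(x)^2)$. After the probe some center has norm at most $\sqrt R+1$, which gives the second claim.

(b) Put $j=r+1$ and fix an adversary. Let $F$ be the expected final cost divided by $|A|$. Let $q$ be the largest of the $j$ unconditional probabilities of a skip. Replacing a skipped point by the center near it raises the average cost by at most $2\sqrt{1+R}/R+R^{-2}\le\kappa:=3/\sqrt R$. We bound $F$ in three ways.

First, the $j$ drawn points have joint density at most $(1-\pi)^{-j}\le1+2J\pi$ with respect to independent uniform points. So, with $\Delta_1=0$,
\[
F\le2-\Delta_j+4J\pi+J\kappa q.
\]
Second, the first drawn point has $\E|Y|^2\le(1-R\pi)/(1-\pi)$. Using it alone,
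\[
F\le2-(R-1)\pi+\kappa q.
\]
Third, consider a probe with skip probability $q$. Let $\nu$ be the fraction of $A$ within $1/R$ of the centers just before it. Then $\E\nu\ge q/2$. Serve this fraction by those centers. Serve every other $x$ by the point $Y$ of this probe, for which $\E|x-Y|^2\le(1+2\pi)(1+|x|^2)$. This gives
\[
F\le\E\big[\nu R^{-2}+(1+2\pi)(2-\nu)\big]+\kappa q\le2+4\pi-q/4.
\]
Average the three bounds with weights $1-2/J$, $1/J$ and $1/J$. For large $R$ the coefficients of both $\pi$ and $q$ are negative, so $F\le2-(1-2/J)\Delta_j$. Now apply Lemma~\ref{lem:geo}, or simply $\Delta_j\ge0$ if $j=1$ or $d=\infty$. \qed
\end{proof}

\subsection{k-means++ imitates a guided run}

A {\em guided run} starts from the same first center as k-means++ and makes at most $k-1$ moves. Each move adds at most one center and produces a {\em weight} $w>0$. We require that, given the past, there is $\theta\in[0,1]$ with
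\begin{equation}\label{eq:valid}
\E[w\,\one\{\text{nothing is added}\}]\le\theta,\qquad
\E[w\,\one\{x\text{ is added}\}]\le(1-\theta)\frac{\phi_C(x)}{\phi_C(X)}
\end{equation}
for all $x\in X$. Let $W$ be the product of the weights. A run {\em succeeds} if its final cost is at most $(2+\eps)\OPT$. The following is the usual change of measure.

\begin{lemma}\label{lem:change}
Given the first center, k-means++ succeeds with probability at least $\E[W\,\one\{\text{the guided run succeeds}\}]$.
\end{lemma}
\begin{proof}
Let $q(C)$ be the probability that k-means++ succeeds when continued from $C$. For $|C|<k$ we have $q(C)=\sum_xq(C\cup\{x\})\phi_C(x)/\phi_C(X)$. By~\eqref{eq:valid}, $q(C)$ times the product of the weights so far is a supermartingale along the guided run. If that run succeeds, its final $C$ has $q(C)=1$. \qed
\end{proof}

\paragraph{The run.}
From now on $J$ is fixed first, then $\eta$ is small in terms of $J$, and then $k$ is large in terms of $J$, $d$ and $\eps$. No threshold depends on $X$. In particular $\eps\le1/J$ and $\eps+J/d\le1$.

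Scale so that $\OPT=1$. Let $A_1,\dots,A_k$ be optimal clusters and $s_i=s(A_i)$. Condition on the cluster that contains the first center and call it $A_1$. The first center is then uniform in $A_1$. A cluster $A_i$ is {\em large} if $s_i>1/\sqrt k$. It is {\em medium} if $i\ne1$ and $1/(Jk)\le s_i\le1/\sqrt k$. Otherwise it is {\em small}. Let $S_{\rm lg},S_{\rm md},S_{\rm sm}$ be the sums of $s_i$ over the three classes, so that $S_{\rm sm}\le2/J$. There are at most $\sqrt k$ large clusters. Let $B$ be the number of medium ones.

Initially the $N=k-1-B$ small and large clusters other than $A_1$ are {\em open}. An open cluster has excess $u_i=(\phi_C(A_i)-2s_i)_+$, and $U$ denotes the total excess of the open clusters. Medium and large clusters may hold up to $J$ {\em tokens} each. A token of $A_i$ has size $\phi_C(A_i)+s_i$, and $\Lambda$ denotes the total size of all tokens. There are two kinds of move.
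\begin{itemize}
\item {\em Hit.} Choose an open cluster with probability $u_i/U$, draw $(Y,\rho)$ by Lemma~\ref{lem:hit}, add $Y$ and close the cluster. The weight is $\rho U/\phi_C(X)$.
\item {\em Probe.} Choose a token with probability proportional to its size, remove it and probe its cluster. The weight is $\min\{1,\Lambda/\phi_C(X)\}/(2JK)$.
\end{itemize}
Here $U$, $\Lambda$ and $C$ are taken before the move. Condition~\eqref{eq:valid} holds with $\theta=0$ for a hit, by Lemma~\ref{lem:hit}(a), and with $\theta=1/2$ for a probe, by Lemma~\ref{lem:probe}(a).

Let $l_*=\lceil k^{3/4}\rceil$. The {\em budget} when $l$ clusters are open is
\[
b(l)=(1-7/J)\big(\eps+\one\{l\ge l_*\}\,G(l/B)/d\big)\in[\eps/2,1],
\]
where $G(l/B)$ means $J$ if $B=0$.
\begin{quote}
{\bf (Phase 1)}: Give one token to each medium cluster. While tokens remain, make a hit if $U>\max\{\Lambda,1\}$ and a probe otherwise. After that, make hits as long as $U>b(l)$, where $l$ is the current number of open clusters. Let $\tau$ be the number left open.

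{\bf (Phase 2)}: If $\tau<l_*$, stop. Otherwise give $J$ tokens to each large cluster. Spread $\tau'=\min\{\lfloor\tau-J\sqrt k\rfloor,(J-1)B\}$ tokens as evenly as possible over the medium clusters, choosing uniformly which of them get one more than the others. Make probes until no token remains.
\end{quote}
Phase 1 has $k-1-\tau$ moves and Phase 2 has at most $\tau$, so this is a guided run. Every hit is made with $U>b(l)$ and $U\ge\Lambda$.

\paragraph{A good event.}
Put $\eps_0=\eps/J$. Assign the value $2s_i$ to an open cluster, and the value $\phi_{\{Y\}}(A_i)$ to a cluster closed by the point $Y$. We regard $A_1$ as closed by the first center. Let $M_{\rm sm}$ and $M_{\rm lg}$ be the total values of the small and of the large clusters. For a medium cluster let $Z_{i,r}=\Psi_r(A_i,C)$, where $C$ is the set of centers just after its probe in Phase 1. Let $U_l$ be the value of $U$ at the hit made with $l$ clusters open, and let $U_l=0$ if there is no such hit. Let $\mathcal E$ be the event that Phase 1 has the following four properties.
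\begin{enumerate}
\item[(E1)] At all times, $M_{\rm sm}\le2S_{\rm sm}+\eps_0$ and $M_{\rm lg}\le2S_{\rm lg}+\eps_0$.
\item[(E2)] At all times and for $r=0,\dots,J-1$, the sums over the medium clusters probed so far satisfy $\sum Z_{i,r}\le(2-(1-3/J)G(r)/d)\sum s_i+\eps_0$.
\item[(E3)] $U_n/n\le(1+1/J)\,U_l/l$ whenever $l_*\le n\le l\le N$.
\item[(E4)] The sum of $\ln\rho$ over all hits is at least $-k^{3/4}$.
\end{enumerate}

\begin{lemma}\label{lem:event}
$\pr[\mathcal E]\ge\eps_0^2/10$.
\end{lemma}
\begin{proof}
For (E1), start just before the first center is drawn, with $A_1$ valued at $2s_1$. Once we know which cluster is closed next, only one of $M_{\rm sm},M_{\rm lg}$ can change. Its mean does not increase, by Lemma~\ref{lem:hit}(b) or by the uniformity of the first center. So
\[
(2S_{\rm sm}+\eps_0-M_{\rm sm})_+\cdot(2S_{\rm lg}+\eps_0-M_{\rm lg})_+,
\]
stopped when it first vanishes, is a submartingale. It starts at $\eps_0^2$ and never exceeds $9$. Hence (E1) has probability at least $\eps_0^2/9$. We show that each of the other properties fails with probability tending to $0$ as $k\to\infty$.

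For (E2), condition on the past and on the chosen token. The mean of $Z_{i,r}$ is at most $\Psi_{r+1}(A_i,C)$ for the current $C$, which Lemma~\ref{lem:probe}(b) bounds. Also $0\le Z_{i,r}\le Ks_i$, so the conditional variances sum to at most $K^2/\sqrt k$. By Kolmogorov's maximal inequality for martingales, (E2) fails with probability at most $JK^2/(\eps_0^2\sqrt k)$.

For (E3), we extend to higher moments the familiar fact that the average cost of the uncovered clusters does not increase in expectation~\cite{av07,mrs20}. Fix $n\ge l_*$, and consider a hit with $l>n$ open clusters. Put $p_i=u_i/U_l$. Excesses never increase, so if $A_i$ is chosen then $U_{l-1}\le(1-p_i)U_l$. The function $\chi(x)=x(1-x)^n$ is concave on $[0,1/(n+1)]$ and has its maximum over $[0,1]$ at $1/(n+1)\ge1/l$. Jensen's inequality for the concave majorant $\chi(\min\{x,1/(n+1)\})$ gives
\[
\sum_ip_i(1-p_i)^n\le l\,\chi(1/l)=(1-1/l)^n.
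\]
So $(U_l/l)^n$ is a supermartingale as $l$ decreases to $n$. By Markov's inequality and a union bound, (E3) fails with probability at most $k^2(1+1/J)^{-l_*}$.

For (E4), Lemma~\ref{lem:hit}(c) shows that each $\ln\rho$ has nonnegative conditional mean. Its conditional second moment is at most $5(U+2)/U\le5+20/\eps$. Chebyshev's inequality for martingales bounds the failure probability by $(5+20/\eps)/\sqrt k$. \qed
\end{proof}

\begin{lemma}\label{lem:cost}
Given any outcome of Phase 1 in $\mathcal E$, the guided run succeeds with probability at least $\eps_0/3$.
\end{lemma}
\begin{proof}
By (E1), and (E2) with $r=0$, throughout Phase 1 we have
\begin{equation}\label{eq:total}
\phi_C(X)\le U+\Lambda+2+3\eps_0.
\end{equation}
The phase ends with $\Lambda=0$ and $U\le b(\tau)$. If $\tau<l_*$, the run has therefore already succeeded.

Let $\tau\ge l_*$. The small clusters cost at most $2S_{\rm sm}+\eps_0+b(\tau)$. For any other cluster, the probes of the remaining clusters act as an adversary. By Lemma~\ref{lem:probe}(b), the expected final cost of the large clusters is at most $(2-(1-3/J)J/d)S_{\rm lg}$.

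A medium cluster with $r$ tokens has expected final cost at most $Z_{i,r}$. All medium clusters have the same distribution of $r$. It is supported on two consecutive integers and has mean $\tau'/B$, so $\E G(r)=G(\tau'/B)$. This is at least $(1-1/J)G(\tau/B)$, because either $G(\tau'/B)=J$, or $\tau'\ge(1-1/J)\tau$ and concavity applies. By (E2) and $S_{\rm md}+S_{\rm lg}\ge1-2/J$, the expected final cost of $X$ is at most
\[
2+2\eps_0+b(\tau)-(1-6/J)\,G(\tau/B)/d\ \le\ 2+\eps-\eps_0.
\]
Markov's inequality completes the proof. \qed
\end{proof}

\begin{lemma}\label{lem:weight}
Let $L=\ln(1/\eta)$. On $\mathcal E$ we have $W\ge\big((1-11/J)\,\eta L\big)^k$.
\end{lemma}
\begin{proof}
Put $n=\max\{\tau+1,l_*\}$, $\beta=B/k$, $\gamma=n/k$ and $\sigma=\beta+\gamma$.

{\em Probes.} At every probe $\phi_C(X)\le2\Lambda+4$. In Phase 1 this follows from~\eqref{eq:total} and $U\le\Lambda+1$, and in Phase 2 the cost is at most $4$. If $m\le k$ tokens remain then $\Lambda\ge m/(Jk)$, so the weight is at least $m/(12J^2Kk)$. Let $c=1/(12eJ^2K)$. Since $m!\ge(m/e)^m$, a phase with $m$ tokens contributes at least $(cm/k)^m$. This expression decreases with $m$ on $[0,k]$. Hence all probes together contribute at least
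\begin{equation}\label{eq:probes}
\big((c\beta)^\beta(c\gamma)^\gamma\big)^k\ \ge\ \max\{c^2,\ (c\sigma/2)^\sigma\}^k.
\end{equation}

{\em Hits.} By~\eqref{eq:total}, the hit with $l$ open clusters has weight at least $\rho U_l/(2U_l+2+\eps)\ge\rho\eps/8$. There are at most $l_*$ hits with $l<n$. By (E4), these hits and all the factors $\rho$ contribute at least $\exp(-O_\eps(k^{3/4}))$. If $n>N$ there are no other hits, and the lemma follows from~\eqref{eq:probes} because $\eta L<c^2$.

Suppose $n\le N$. Then $\sigma<1$, and there are exactly $(1-\sigma)k$ hits with $l\ge n$. We claim that
\begin{equation}\label{eq:var}
(\eps+G(x)/d)(1+1/x)\ge(1-1/J)\cdot2\eta\qquad\text{for }0<x\le\infty.
\end{equation}
By Cauchy--Schwarz, $(\eps+2x/d)(1+1/x)$ and $(\eps+1/d+x/d)(1+1/x)$ are at least the first and the second square in~\eqref{eq:eta}, respectively. So the left side of~\eqref{eq:var} is at least $2\eta$ for $x\le J-1$. For larger $x$ it is at least $\eps+J/d$, which is $1-1/J$ times its value at $J-1$. This proves the claim.

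Apply~\eqref{eq:var} with $x=n/B$, so that $1+1/x=\sigma/\gamma$. Together with (E3) and $U_n>b(n)$, it gives for $n\le l\le N$
\[
U_l\ge\frac lk\cdot\frac{b(n)}{(1+1/J)\gamma}\ge\frac lk\cdot\frac{2(1-9/J)\eta}\sigma.
\]
With $\eta'=(1-10/J)\eta$, it follows that
\[
\frac{U_l}{2U_l+2+\eps}\ge\frac lk\cdot\frac{\eta'}{\sigma+2\eta}.
\]
The product of the factors $l/k$ is at least $k!/k^k\ge e^{-k}$. Thus $\frac1k\ln W\ge F(\sigma)-O_\eps(k^{-1/4})$, where
\[
F(\sigma)=\ln\eta'-1-\ln(\sigma+2\eta)+\sigma\ln\frac{c\,\sigma(\sigma+2\eta)}{2\eta'}.
\]

It remains to show that $F(\sigma)\ge\ln(\eta'L)-o(1)$ as $\eta\to0$, uniformly for $0<\sigma<1$. If $\sigma\le L^{-2}$, the last term is at least $\sigma\ln(c\sigma/2)=-o(1)$, and $-\ln(\sigma+2\eta)\ge2\ln L-o(1)$, which suffices. If $\sigma>L^{-2}$, then $\sigma+2\eta=(1+o(1))\sigma$. The last term is then at least $\sigma L'$, where $L'=\ln(c/(2\eta L^4))=(1-o(1))L$. The inequality $\sigma L'-1\ge\ln(\sigma L')$ gives $F(\sigma)\ge\ln(\eta'L')-o(1)$. \qed
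\end{proof}

\begin{proof}[of the Main Theorem]
The upper bound is Lemma~\ref{lem:upper}. For the lower bound choose $J\ge\max\{14,12/\delta\}$. Average Lemma~\ref{lem:change} over the first center and apply Lemmas~\ref{lem:event}, \ref{lem:cost} and~\ref{lem:weight}. On every dataset, and whichever cluster contains the first center, k-means++ succeeds with probability at least
\[
\frac{\eps_0^3}{30}\,\big((1-11/J)\,\eta L\big)^k.
\]
For large $k$ this is at least $((1-\delta)\eta L)^k$. \qed
\end{proof}

\section{Conclusions and Open Problems}

We have found, with its leading constant as $\eta\to0$, the base of the exponential in the worst-case probability that k-means++ gives a $(2+\eps)$-approximation. The base is governed by the dimension when $\eps d$ is small and by the accuracy when $\eps d$ is large.

Three questions remain. In the plane, the base stays between an absolute positive constant and $1/2+o(1)$ as $\eps\to0$, and we do not know its limit. We also do not know the exact base at a fixed ratio such as $3$. Finally, Theorem~\ref{thm:main} lets $k$ grow with $d$ and $\eps$ fixed, and it would be useful to know how large $k$ must be for the formula to apply.

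\end{document}
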